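# One-Bit Training without Warmup at the Speed of the Best Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

1-bit Adam (Tang et al., 2021) runs Adam in full precision, freezes its variance, and then communicates one bit per coordinate. Its convergence theorem assumes bounded compression errors, contains a $T^{-2/3}$ compression term, and deteriorates with the smallest frozen variance. We propose **1-bit MoMix**, which needs no warmup and no assumption on compression errors. It sends one bit per coordinate per round on average, after a logarithmic start-up cost. Measured by the $\ell_1$ norm of the gradient, it attains the guarantee that 1-bit Adam would have with lossless communication and the best possible frozen variance.

It can also be much faster. Suppose the coordinates form unknown blocks with smoothness $L_b$ and noise $\sigma_b$. With $n$ workers and initial gap $\Delta$, its leading term is $(\Delta\mathcal K/(nT))^{1/4}$, where $\mathcal K=(\sum_b(L_b\sigma_b^2)^{1/3})^3$. Known bounds for uncompressed Adam, AdaGrad and sign methods have $(\sum_bL_b)(\sum_b\sigma_b)^2$ in place of $\mathcal K$, which can be larger by any factor. We prove a matching lower bound for every block profile, every $n$ and every $T$. It holds even for full-precision algorithms that know the profile.

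## 1 Introduction

Large models are trained with adaptive optimizers such as Adam (Kingma and Ba, 2015), because their coordinates differ greatly in curvature and noise. They are also trained on many machines, so communication has to be compressed. These two needs conflict: a sign vector with one scaling factor discards the coordinatewise magnitudes that an adaptive optimizer uses.

Tang et al. (2021) address this with two stages. A full-precision warmup produces a variance vector $v$. The second stage runs error-compensated momentum SGD with the fixed preconditioner $V=\mathrm{diag}(1/\sqrt v)$. Their Theorem 1 and Corollary 1 bound the average of $\mathbb E\|\nabla f(x_t)\|_V^2$ in the second stage by a multiple of

$$\frac{\sigma}{\sqrt{nT}}+\frac{\epsilon^{2/3}}{T^{2/3}}+\frac1T .$$

Here $\epsilon$ is an assumed bound on the compression errors, and the constants contain inverse powers of $v_{\min}=\min_jv_j$. The theorem treats $V$ as given. It does not say that $V$ is good, or that adaptivity survives one-bit communication.

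We ask how fast one-bit training can be when the geometry of the problem is unknown. In the model we study, it is as fast, up to a constant, as full-precision training with the geometry known.

**(Contributions)**

- We give a one-bit algorithm whose guarantee involves no warmup, no $v_{\min}$, no bounded-error assumption and no compression term (Theorem 1). Under the two remaining assumptions of Tang et al., it matches in the $\ell_1$ norm their bound with $\epsilon=0$ and the best $V$ (Corollary 2).
- The same theorem replaces $(\sum_bL_b)(\sum_b\sigma_b)^2$ by $(\sum_b(L_b\sigma_b^2)^{1/3})^3$. There are no logarithmic factors, and only one scalar learning rate is tuned. To our knowledge this is new even for one worker without compression.
- We show that the rate is minimax optimal for every profile (Theorem 2). We also show that 1-bit Adam can need arbitrarily many times more rounds, even with lossless messages and exact variances (Proposition 1).
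- If a frozen $V$ is supplied, our compressor also removes the bounded-error assumption and the $T^{-2/3}$ term in the original criterion $\mathbb E\|\nabla f\|_V^2$ (Theorem 3).

## 2 Related Work

**Error-compensated compression:** Error compensation is due to Seide et al. (2014). It was analyzed by Stich et al. (2018) and applied in both directions by Tang et al. (2019). For contractive compressors, Fatkhullin et al. (2023) remove bounded-gradient assumptions by using momentum. Huang et al. (2022) match their lower bound up to logarithms with two-way compression. Moayedikia (2026) bounds the error buffer of a single compressed momentum with decayed feedback. These results work in one fixed Euclidean geometry.

Compressed adaptive methods include COMP-AMS (Li et al., 2022) and 0/1 Adam (Lu et al., 2023). Their guarantees assume bounded gradients and depend on Adam's stabilizing constant.

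**Rates for adaptive methods:** The closest results are $\ell_1$ guarantees under coordinatewise smoothness and noise. They are known for signSGD (Bernstein et al., 2018), AdaGrad (Liu et al., 2025; Jiang et al., 2025) and Adam (Xie et al., 2025). With exact averaging over $n$ workers, their leading term is at best

$$\Big(\frac{\Delta(\sum_jL_j)(\sum_j\sigma_j)^2}{nT}\Big)^{1/4}.$$

If every $L_j$ and $\sigma_j$ were known, one could do better by tuning each coordinate separately. We obtain that improvement without this knowledge.

**Techniques we build on:** Our compressor combines three known devices:

- random rounding with variable-length coding (Alistarh et al., 2017; Suresh et al., 2017);
- compression of differences from a running prediction (Mishchenko et al., 2019);
- a scale computed from past messages (Jayant, 1973; Mishchenko et al., 2022).

Choosing optimization steps by online learning follows Cutkosky et al. (2023). The cube-root trade-off between drift and noise appears in Besbes et al. (2015), and aggregation over a geometric grid of time scales appears in Zhang et al. (2018). We also use the momentum error recursion of Cutkosky and Mehta (2020), and a scale-free exponential weights bound in the style of de Rooij et al. (2014).

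## 3 Motivation and Insights

### 3.1 The guarantee for 1-bit Adam depends on what the warmup returns

For a positive diagonal matrix $V$, write $\|z\|_V^2=z^\top Vz$. Let $L_V$ and $\sigma_V$ satisfy

$$\|\nabla f(x)-\nabla f(y)\|_V\le L_V\|x-y\|_{V^{-1}},\qquad \mathbb E\|g^{(i)}(x)-\nabla f(x)\|_V^2\le\sigma_V^2,\tag{1}$$

where $g^{(i)}$ is the stochastic gradient of worker $i$. The smoothness and variance assumptions of Tang et al. give (1) for every $V$, with $L_V=L\|V\|$ and $\sigma_V^2=\sigma^2\|V\|$. Smaller constants often work.

Their proof changes variables so that $V$ becomes the identity. If we keep the constants (1), fix the momentum parameter and set the compression error to zero, their result reads

$$\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_V^2\lesssim R(V):=\sqrt{\frac{L_V\Delta\sigma_V^2}{nT}}+\frac{L_V\Delta}{T}.\tag{2}$$

The left side changes with $V$, so comparing preconditioners requires a common measure. The identity

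$$\|z\|_1^2=\inf_V\ \mathrm{tr}(V^{-1})\,\|z\|_V^2$$

singles out the $\ell_1$ norm, which is also the usual measure for adaptive methods. The best bound on the squared $\ell_1$ norm that any warmup could extract from (2) is $\inf_V\mathrm{tr}(V^{-1})R(V)$.

### 3.2 Even the exact variance can be a poor preconditioner

The variance carries no information about curvature, and the resulting loss is real.

**Proposition 1.** *Fix $\theta\in(0,1)$, $\beta\in[0,1)$, $n$ and $\Delta>0$. For every sufficiently large $T$, there is a separable problem on $\mathbb R^2$ with initial gap at most $\Delta$, coordinate smoothness $(1,\theta^2)$ and Gaussian noise of standard deviations $(\theta,1)$, on which the following holds. Run the second stage of 1-bit Adam from zero momentum, with momentum parameter $\beta$, lossless communication and $v=(\theta^2,1)$. Then for every learning rate,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_1\ge\frac{1-\beta}{8}\Big(\frac{\theta\Delta}{nT}\Big)^{1/4}.$$

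On this problem our leading term is $(8\theta^2\Delta/(nT))^{1/4}$. This saves a factor of order $1/\theta$ in the number of rounds.

### 3.3 Coordinates can share a step length if they do not share a momentum

Suppose every coordinate moves by $\pm\gamma$ in each round. The broadcast is then one bit per coordinate, and $\partial_jf$ drifts by about $\gamma L_j$ per round. A momentum with memory $\ell$ estimates $\partial_jf$ with error about

$$\gamma L_j\ell+\frac{\sigma_j}{\sqrt{n\ell}}.$$

The best memory gives error $(\gamma L_j\sigma_j^2/n)^{1/3}$, and this memory differs between coordinates. The server can score all memories on the same trajectory, so it can learn the right one during training.

## 4 1-bit MoMix Algorithm

We first describe the compressor and then the optimizer, which is a mixture of momenta.

**Problem setting.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from a fixed $x_1$ with $f(x_1)-\inf f\le\Delta$, where $\Delta>0$. In round $t$, worker $i$ draws a stochastic gradient $g_t^{(i)}$ at $x_t$. Given the earlier rounds, these gradients are independent with means $\nabla f_i(x_t)$.

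**Notations and definitions.**

- $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.
- $\mathrm{sign}(0)=1$.
- $\mathrm{round}(z)$ equals $\lfloor z\rfloor+1$ with probability $z-\lfloor z\rfloor$, and $\lfloor z\rfloor$ otherwise. Each call uses fresh randomness.
- For a random scalar sequence $z$, we set $[z]=(\sum_{t=1}^T\mathbb Ez_t^2)^{1/2}$ and $(Dz)_t=z_t-z_{t-1}$, with $z_0=0$.
- $\|V\|$ is the spectral norm of $V$.

### 4.1 Using Adam's statistics for compression

Each coordinate of each link is compressed separately. Sender and receiver both keep a momentum $c_t$ and a variance $v_t$. They start from $c_1=0$ and $v_1=\eta^2$, where $\eta>0$ is small. To transmit a number $g_t$, the sender sends the integer

$$N_t=\mathrm{round}\Big(\frac{g_t-c_t}{4\sqrt{v_t}}\Big).$$

Both ends then compute

$$q_t=4\sqrt{v_t}\,N_t,\qquad \hat g_t=c_t+q_t,\qquad c_{t+1}=0.99c_t+0.01\hat g_t,\qquad v_{t+1}=\tfrac34v_t+\tfrac14q_t^2.\tag{3}$$

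The decoded value is $\hat g_t$. The variance is never frozen, and no real number is ever sent. Section 6 counts the bits.

### 4.2 1-bit MoMix

Let $\ell^{(k)}=T/2^k$ for $k=0,\dots,\lfloor\log_2T\rfloor$. All operations below are performed separately for each coordinate.

**Algorithm 1: 1-bit MoMix**

**Initialize:** $x_1$, learning rate $\gamma$, momenta $m_0^k=0$, scores $Y_0^k=0$, and $H_0=\eta$.

For $t=1,\dots,T$:

1. **(On worker $i$)** Send $g_t^{(i)}$ through the compressor (3).
2. **(On server)** Form the votes $e_t^k=\mathrm{sign}(m_{t-1}^k)$ and the probabilities $p_t^k\propto2^{-k}\exp(Y_{t-1}^k/H_{t-1})$. Broadcast a random sign $\tau_t\in\{\pm1\}$ with mean $u_t=\sum_kp_t^ke_t^k$.
3. **(On server)** Set $h_t=\frac1n\sum_i\hat g_t^{(i)}$ and update
$$m_t^k=m_{t-1}^k+\frac{h_t-m_{t-1}^k}{\ell^{(k)}},\qquad Y_t^k=Y_{t-1}^k+e_t^kh_t,\qquad H_t^2=H_{t-1}^2+h_t^2.$$
4. **(On worker $i$)** Set $x_{t+1}=x_t-\gamma\tau_t$.

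**Output:** a uniformly random iterate among $x_1,\dots,x_T$.

The server stores $O(n+\log T)$ numbers per coordinate. It can be sharded across the workers by coordinates, as in the compressed allreduce of Tang et al.

## 5 Theoretical Analysis

A *block structure* is a partition of the coordinates into blocks $b$, together with weights $w_j>0$ that sum to one within each block. Put

$$\|z\|_b^2=\sum_{j\in b}\frac{z_j^2}{w_j}.$$

By Cauchy–Schwarz, $\sum_{j\in b}|z_j|\le\|z\|_b$.

**Assumption 1.** *For some block structure and constants $L_b>0$ and $\sigma_b\ge0$, the following hold for all $x$, $y$, $i$ and $b$.*

1. ***Lipschitzian gradient:*** $\|\nabla f(x)-\nabla f(y)\|_b\le L_b\|x-y\|_\infty$.
2. ***Bounded variance:*** $\mathbb E\|g^{(i)}(x)-\nabla f(x)\|_b^2\le\sigma_b^2$.

The first two assumptions of Tang et al. imply Assumption 1 for every block structure, with suitable constants. Single-coordinate blocks give coordinatewise constants, and layers give layerwise constants. The algorithm is told neither the structure nor the constants.

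Define the ideal memory of block $b$, and its truncation to $[1,T]$, by

$$\ell_b^*=\Big(\frac{\sigma_b^2}{n\gamma^2L_b^2}\Big)^{1/3},\qquad \ell_b=\min\{T,\max\{1,\ell_b^*\}\}.$$

Both depend on $\gamma$. Let

$$\mathcal R(\gamma)=\frac{\Delta}{\gamma T}+\gamma\sum_bL_b\ell_b .$$

**Theorem 1.** *For every $\gamma>0$ and every block structure that satisfies Assumption 1, 1-bit MoMix satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_1\lesssim\mathcal R(\gamma)+\frac{d\eta}{\sqrt T}.$$

The last term is at most $\mathcal R(\gamma)$ whenever $d\eta\le(\Delta\sum_bL_b)^{1/2}$. Decreasing $\eta$ costs only $O(\log(1/\eta))$ bits per coordinate over the whole run. Tuning $\gamma$ gives an explicit rate.

**Corollary 1.** *Let $\mathcal L=\sum_bL_b$ and $\mathcal K=(\sum_b(L_b\sigma_b^2)^{1/3})^3$. With*

$$\gamma=\min\Big\{\Big(\frac{\Delta}{\mathcal LT}\Big)^{1/2},\ \Big(\frac{n\Delta^3}{\mathcal KT^3}\Big)^{1/4}\Big\},$$

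*we have*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_1\lesssim\Big(\frac{\Delta\mathcal K}{nT}\Big)^{1/4}+\Big(\frac{\Delta\mathcal L}{T}\Big)^{1/2}+\frac{d\eta}{\sqrt T}.$$

Linear speedup in $n$ therefore lasts until the noiseless term takes over. Hölder's inequality gives $\mathcal K\le(\sum_bL_b)(\sum_b\sigma_b)^2$, with equality only when $\sigma_b$ is proportional to $L_b$. In Proposition 1, the left side is $8\theta^2$ and the right side exceeds $1$.

Structures with a single block already cover every frozen preconditioner.

**Corollary 2.** *Under the smoothness and variance assumptions of Tang et al., there is a scalar $\gamma$ for which*

$$\Big(\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_1\Big)^2\lesssim\inf_V\ \mathrm{tr}(V^{-1})R(V)+\frac{d^2\eta^2}{T},$$

*where the infimum is over all positive diagonal matrices.*

Theorem 1 cannot be improved. Consider any randomized algorithm that, in each of $T$ rounds, picks a point and sees all $n$ stochastic gradients there in full precision. It may know the block structure and all constants.

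**Theorem 2.** *For every $n$, $T$, $\Delta$ and every finite list $(L_b,\sigma_b)$, there is a block structure with sufficiently large blocks, and a distribution over problems satisfying Assumption 1, such that the output $\hat x$ of every such algorithm satisfies*

$$\mathbb E\|\nabla f(\hat x)\|_1\gtrsim\inf_{\gamma>0}\mathcal R(\gamma).$$

Finally we return to a given $V$ and to the criterion of Tang et al. Let the server send $h_t$ through the compressor (3), and let $\hat h_t$ be the decoded vector. Starting from $m_0=0$, every worker applies the update

$$m_t=\beta m_{t-1}+(1-\beta)\hat h_t,\qquad x_{t+1}=x_t-\gamma Vm_t.\tag{4}$$

**Theorem 3.** *Suppose that, for a positive diagonal matrix $\Lambda$ and all $x,y,i$,*

$$\|\nabla f(x)-\nabla f(y)\|_{\Lambda^{-1}}\le\|x-y\|_\Lambda,\qquad \mathbb E\|V(g^{(i)}(x)-\nabla f(x))\|_\Lambda^2\le S^2.$$

*There is an absolute constant $c>0$ such that, for $\beta\in[0,1)$ and $0<\gamma\le c(1-\beta)/\|\Lambda V\|$, the iteration (4) satisfies*

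$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_V^2\lesssim\frac{\Delta}{\gamma T}+\frac{\gamma S^2}{n}+\frac{\eta^2\,\mathrm{tr}V}{T}.$$

Taking $\Lambda=L_VV^{-1}$ and tuning $\gamma$ gives the lossless bound (2), up to the term in $\eta$. For one known geometry, this rate is also available from standard unbiased quantizers. The point here is that one compressor serves every $\Lambda$ and $V$. For example, if coordinate $j$ has noise $\sigma_j$ and $V=\mathrm{diag}(1/\sigma_j)$, then $S^2=\mathrm{tr}\,\Lambda$. The leading term then does not involve $v_{\min}$.

## 6 Efficient coding for compressed communication

By (3), $v_{t+1}/v_t=\frac34+4N_t^2$. A large integer thus forces the variance to grow, and these ratios telescope over time. We choose a code whose length follows the same ratio.

Let $P(N)=(\frac34+4N^2)^{-2}/Z$ for $N\in\mathbb Z$. The normalizer satisfies

$$Z\le\frac{16}9+\frac18\sum_{N\ge1}N^{-4}<1.914,\qquad\text{so}\qquad\log_2Z<0.94.$$

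In each round, the sender encodes its $d$ integers with the Shannon prefix code for the product distribution $P^{\otimes d}$.

**Proposition 2.** *On every sample path, a sender that uses (3) for $T$ rounds transmits at most*

$$(0.94d+1)T+2\sum_{j=1}^d\log_2\frac{v_{T+1,j}}{\eta^2}$$

*bits. In Algorithm 1 under Assumption 1, the expected upload of each worker is at most*

$$(0.94d+1)T+O\Big(d\log\Big(2+\frac{M\sqrt T}{\eta}\Big)\Big),\qquad M=\max_b\big(\sigma_b+\gamma L_b+\sqrt{L_b\Delta}\big).$$

*The broadcast is exactly $d$ bits per round.*

For $d\ge17$, the first term is at most $dT$. The logarithmic term is paid once and takes the place of the full-precision warmup.

## 7 Conclusions

One bit per coordinate suffices to train at the minimax rate for an unknown block geometry, with no warmup and no assumption on compression errors. This rate is never worse than the $\ell_1$ bound that the theorem of Tang et al. yields for any frozen variance. It can be arbitrarily better than the known rates of uncompressed adaptive methods.

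These results have limits. They concern a new algorithm, and Theorem 1 controls the expected $\ell_1$ norm rather than a squared $V$-norm. The uplink budget holds on average over rounds. The learning rate still needs tuning, and the lower bound needs large blocks. Our absolute constants are large, and we have not run experiments.

## References

- D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
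- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
- I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! NeurIPS, 2023.
- X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
- N. Jayant. Adaptive quantization with a one-word memory. *Bell System Technical Journal*, 1973.
- R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. COLT, 2025.
- D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
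- X. Li, B. Karimi, P. Li. On distributed adaptive optimization with gradient compression. ICLR, 2022.
- Y. Liu, R. Pan, T. Zhang. AdaGrad under anisotropic smoothness. ICLR, 2025.
- Y. Lu, C. Li, M. Zhang, C. De Sa, Y. He. Maximizing communication efficiency for large-scale training via 0/1 Adam. ICLR, 2023.
- K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- K. Mishchenko, B. Wang, D. Kovalev, P. Richtárik. IntSGD: Adaptive floatless compression of stochastic gradients. ICLR, 2022.
- A. Moayedikia. Dimension-free buffer bounds for compressed-momentum error feedback. arXiv:2611.25463, 2026.
- F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
- S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
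- A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.
- H. Tang, C. Yu, X. Lian, T. Zhang, J. Liu. DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression. ICML, 2019.
- H. Tang, S. Gan, A. A. Awan, S. Rajbhandari, C. Li, X. Lian, J. Liu, C. Zhang, Y. He. 1-bit Adam: Communication efficient large-scale training with Adam's convergence speed. ICML, 2021.
- S. Xie, M. A. Mohamadi, Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. ICLR, 2025.
- L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.

# Supplementary

## A Proof of the compression error bound

**Lemma 1.** *Let $\beta\in[0,1)$ and $y_t=\sum_{s=1}^t\beta^{t-s}z_s$. Then $[y]\le[z]/(1-\beta)$. If $z$ is a martingale difference sequence, then $[y]\le[z]/\sqrt{1-\beta}$.*

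*Proof.* The sequence $y$ is a sum of delayed copies of $z$ with weights $1,\beta,\beta^2,\dots$, so the first bound is the triangle inequality. For martingale differences the cross terms vanish, and

$$[y]^2\le\frac{[z]^2}{1-\beta^2}\le\frac{[z]^2}{1-\beta}.\qquad∎$$

The next lemma replaces the bounded-error assumption.

**Lemma 2.** *Let the inputs $g_t$ of (3) be square integrable. They may depend on earlier roundings. Then $\nu_t=\hat g_t-g_t$ has mean zero given everything before the $t$-th rounding. For every square-integrable sequence $\mu$,*

$$[\nu]\le20[g-\mu]+1000[D\mu]+4\eta,\qquad [q]\lesssim[g-\mu]+[D\mu]+\eta.$$

*Proof.* Put $r_t=g_t-c_t$ and $s_t=4\sqrt{v_t}$, so that $\nu_t=q_t-r_t$. The rounding is unbiased. If $\phi$ is the fractional part of $|r_t|/s_t$, the conditional variance of $\nu_t$ is

$$s_t^2\phi(1-\phi)\le s_t|r_t|.$$

By induction, all variables in (3) are square integrable. Cauchy–Schwarz gives $[\nu]^2\le[s][r]$.

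Summing the recursion for $v$ gives $\sum_{t\le T}v_t\le4\eta^2+\sum_{t\le T}q_t^2$. Hence $[s]\le8\eta+4[q]$, and

$$[\nu]^2\le[r]\,(8\eta+4[r]+4[\nu]).$$

If $[\nu]>5[r]+2\eta$, then

$$[\nu]([\nu]-4[r])>(5[r]+2\eta)([r]+2\eta)\ge4[r]^2+8\eta[r],$$

which contradicts the previous inequality. Therefore

$$[\nu]\le5[r]+2\eta.\tag{5}$$

Let $(\mathcal Az)_t=0.01\sum_{s<t}0.99^{\,t-1-s}z_s$. Then $c=\mathcal A(g+\nu)$, so

$$r=(I-\mathcal A)(g-\mu)+(I-\mathcal A)\mu-\mathcal A\nu.$$

The sequence $z=(I-\mathcal A)\mu$ satisfies $z_t=0.99z_{t-1}+(D\mu)_t$ with $z_0=0$. Apply Lemma 1 to all three terms, using its martingale case for the last:

$$[r]\le2[g-\mu]+100[D\mu]+0.1[\nu].$$

Together with (5), this gives $[r]\le4[g-\mu]+200[D\mu]+0.4\eta$. Both claims now follow from (5) and $[q]\le[r]+[\nu]$. ∎

## B Proof of Theorem 1

We need a descent lemma, a regret bound, and a guarantee for one coordinate. Write $a_b=\sum_{j\in b}|\partial_jf(x_1)|$.

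**Lemma 3.** *Under Assumption 1, for all $x$ and $z$,*

$$f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\frac12\sum_bL_b\max_{j\in b}z_j^2.$$

*In particular, $\sum_ba_b^2/L_b\le2\Delta$.*

*Proof.* Let $z(s)$ be $z$ with each entry clipped to $[-s,s]$. Integrating along this path,

$$f(x+z)-f(x)-\langle\nabla f(x),z\rangle=\int_0^\infty\sum_{j:\,|z_j|>s}\mathrm{sign}(z_j)\big(\partial_jf(x+z(s))-\partial_jf(x)\big)\,ds.$$

Since $\|z(s)\|_\infty\le s$, block $b$ contributes at most $L_bs$ to the integrand. It contributes nothing once $s\ge\max_{j\in b}|z_j|$. This proves the first claim.

For the second, take $x=x_1$ and $z_j=-(a_b/L_b)\,\mathrm{sign}(\partial_jf(x_1))$ for $j\in b$. This step decreases $f$ by at least $\frac12\sum_ba_b^2/L_b$. ∎

**Lemma 4.** *For each coordinate, each $k$ and each sample path,*

$$\sum_{t=1}^Tu_th_t\ge\sum_{t=1}^Te_t^kh_t-(k+6)H_T.$$

*Proof.* Let $\pi_k=2^{-k-1}$ and

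$$\Phi_H(Y)=H\ln\sum_k\pi_k\exp(Y^k/H)=\max_p\Big\{\sum_kp^kY^k-H\sum_kp^k\ln\frac{p^k}{\pi_k}\Big\},$$

where $p$ ranges over probability vectors. Since $\sum_k\pi_k\le1$, the entropy sum is nonnegative. Thus $\Phi_H$ is nonincreasing in $H$, and

$$\Phi_{H_t}(Y_t)-\Phi_{H_{t-1}}(Y_{t-1})\le H_{t-1}\ln\sum_kp_t^k\exp\Big(\frac{e_t^kh_t}{H_{t-1}}\Big)\le u_th_t+\min\Big\{2|h_t|,\frac{h_t^2}{2H_{t-1}}\Big\}.$$

The last step uses $|e_t^k|=1$ and Hoeffding's lemma.

We have $H_t\le H_{t-1}+|h_t|\le\frac52\max\{|h_t|/2,\,2H_{t-1}\}$. So the minimum above is at most $\frac52h_t^2/H_t\le5(H_t-H_{t-1})$.

Now sum over $t$, and use $\Phi_{H_0}(0)\le0$ and $\Phi_{H_T}(Y_T)\ge Y_T^k-(k+1)H_T$. ∎

Fix a coordinate $j$ and put $\mu_t=\partial_jf(x_t)$. Its drift and noise along the run are

$$\lambda_j^2=\frac1T\sum_{t=2}^T\mathbb E(\mu_t-\mu_{t-1})^2,\qquad \rho_j^2=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\mathbb E(g_{t,j}^{(i)}-\mu_t)^2.$$

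**Lemma 5.** *For every $k$, with $\ell=\ell^{(k)}$,*

$$\frac1T\sum_{t=1}^T\mathbb E\Big(\frac12|\mu_t|-u_t\mu_t\Big)\lesssim\ell\lambda_j+\frac{\rho_j}{\sqrt{n\ell}}+|\mu_1|\sqrt{\frac\ell T}+\frac\eta{\sqrt T}.$$

*Proof.* **Step 1: noise at the server.** Let

$$\xi_t=h_t-\mu_t=\frac1n\sum_i\big(\hat g_{t,j}^{(i)}-\partial_jf_i(x_t)\big).$$

Given the earlier rounds, the summands are independent and centered. The conditional variance of $g_{t,j}^{(i)}$ is at most its conditional second moment about $\mu_t$. Hence

$$[\xi]^2\le\frac1{n^2}\sum_i\big([g_j^{(i)}-\mu]+[\nu^{(i)}]\big)^2.$$

Lemma 2 and Minkowski's inequality give

$$[\xi]\le\frac{21\sqrt T\rho_j+1000[D\mu]+4\eta}{\sqrt n},\qquad [D\mu]\le|\mu_1|+\sqrt T\lambda_j.\tag{6}$$

**Step 2: a single momentum.** Put $\beta=1-1/\ell$ and $z_t=m_{t-1}^k-\mu_t$. Then $z_1=-\mu_1$ and

$$z_{t+1}=\beta z_t+\xi_t/\ell-(\mu_{t+1}-\mu_t).$$

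Unroll this recursion. Bound the initial and drift terms by geometric sums, and the noise term by Cauchy–Schwarz and Lemma 1:

$$\sum_t\mathbb E|z_t|\le\ell|\mu_1|+\ell T\lambda_j+\sqrt{T/\ell}\,[\xi].\tag{7}$$

If $e_t^k\mu_t<0$, then $|\mu_t|\le|z_t|$. So in all cases $e_t^k\mu_t\ge|\mu_t|-2|z_t|$.

**Step 3: the mixture.** Both $u_t$ and $e_t^k$ are bounded and are determined before round $t$. We may therefore replace $h_t$ by $\mu_t$ in the expectations of the two sums in Lemma 4. Let $\|\mu\|_2=(\sum_{t\le T}\mu_t^2)^{1/2}$. Since $\mathbb EH_T\le\eta+[\xi]+\mathbb E\|\mu\|_2$, we get

$$\sum_t\mathbb E(|\mu_t|-u_t\mu_t)\le2\sum_t\mathbb E|z_t|+(k+6)\big(\eta+[\xi]+\mathbb E\|\mu\|_2\big).\tag{8}$$

**Step 4: absorbing the signal.** Set $\mu_t=0$ for $t\le0$. For an integer $J\ge1$, let $\bar\mu_t=\frac1J\sum_{s=0}^{J-1}\mu_{t-s}$. With all norms taken over $1\le t\le T$,

$$\|\bar\mu\|_2^2\le\|\bar\mu\|_\infty\|\bar\mu\|_1\le\frac{\|\mu\|_1^2}{J}.$$

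Also, $\mu-\bar\mu$ is a sum of fewer than $J$ delayed copies of $D\mu$, with weights in $[0,1]$. This gives the Nash-type inequality

$$\|\mu\|_2\le\frac{\|\mu\|_1}{\sqrt J}+J\|D\mu\|_2.$$

Taking $J=4(k+6)^2$,

$$(k+6)\,\mathbb E\|\mu\|_2\le\frac12\sum_t\mathbb E|\mu_t|+4(k+6)^3[D\mu].\tag{9}$$

Now $(k+6)^3\lesssim2^{k/2}=\sqrt{T/\ell}$. This is where the prior $2^{-k}$, which favors long memories, avoids a logarithmic loss. Combining (7)–(9),

$$\frac1T\sum_t\mathbb E\Big(\frac12|\mu_t|-u_t\mu_t\Big)\lesssim\ell\lambda_j+\frac{\ell|\mu_1|}T+\frac{[\xi]+[D\mu]+\eta}{\sqrt{T\ell}}.$$

Substitute (6). Since $1\le\ell\le T$, both $\ell/T$ and $1/\sqrt{T\ell}$ are at most $\sqrt{\ell/T}$. The lemma follows. ∎

**Proof of Theorem 1.** For each block, define

$$G_b=\frac1T\sum_t\sum_{j\in b}\mathbb E|\partial_jf(x_t)|,\qquad U_b=\frac1T\sum_t\sum_{j\in b}\mathbb E\big(u_{t,j}\,\partial_jf(x_t)\big).$$

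Apply Lemma 3 with $z=-\gamma\tau_t$, take expectations and sum over $t$:

$$\sum_bU_b\le\frac\Delta{\gamma T}+\frac\gamma2\sum_bL_b.\tag{10}$$

Since $\|x_{t+1}-x_t\|_\infty=\gamma$, Assumption 1 and Cauchy–Schwarz give

$$\sum_{j\in b}\lambda_j\le\Big(\sum_{j\in b}\frac{\lambda_j^2}{w_j}\Big)^{1/2}\le\gamma L_b,\qquad \sum_{j\in b}\rho_j\le\Big(\sum_{j\in b}\frac{\rho_j^2}{w_j}\Big)^{1/2}\le\sigma_b.$$

We claim that every block satisfies

$$\frac12G_b-U_b\lesssim\gamma L_b\ell_b+a_b\sqrt{\frac{\ell_b}T}+\frac{|b|\eta}{\sqrt T}.\tag{11}$$

- **Case $\ell_b^*\le T$.** The grid contains some $\ell\in[\ell_b,2\ell_b]$. Since $\ell\ge\ell_b\ge\ell_b^*$,
$$\frac{\sigma_b}{\sqrt{n\ell}}=\frac{\gamma L_b(\ell_b^*)^{3/2}}{\sqrt\ell}\le\gamma L_b\ell_b.$$
Summing Lemma 5 over $j\in b$ with this $\ell$ gives (11).
- **Case $\ell_b^*>T$.** Here $\ell_b=T$. Since $\|x_t-x_1\|_\infty\le\gamma T$, we have $|U_b|\le G_b\le a_b+\gamma L_bT$. This gives (11).

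Finally,

$$a_b\sqrt{\frac{\ell_b}T}\le\frac{\gamma L_b\ell_b}2+\frac{a_b^2}{2\gamma L_bT}.$$

By Lemma 3, the last terms sum over $b$ to at most $\Delta/(\gamma T)$. Sum (11) over the blocks, add (10), and use $\ell_b\ge1$. ∎

## C Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Since $\ell_b\le1+\ell_b^*$,

$$\mathcal R(\gamma)\le\frac\Delta{\gamma T}+\gamma\mathcal L+\Big(\frac{\gamma\mathcal K}n\Big)^{1/3}.$$

For the stated $\gamma$, the second term is at most $(\Delta\mathcal L/T)^{1/2}$. The third is at most $(\Delta\mathcal K/(nT))^{1/4}$. The first equals the larger of these two quantities. ∎

*Proof of Corollary 2.* Fix $V$ and put $\kappa=\mathrm{tr}(V^{-1})$. Take a single block with $w_j=1/(\kappa V_{jj})$. Then

$$\|z\|_b^2=\kappa\|z\|_V^2,\qquad \|z\|_{V^{-1}}^2\le\kappa\|z\|_\infty^2.$$

So (1) gives Assumption 1 with $L_b=\kappa L_V$ and $\sigma_b^2=\kappa\sigma_V^2$. The square of the bound in Corollary 1 is then $O(\kappa R(V)+d^2\eta^2/T)$.

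The algorithm depends on $V$ only through $\gamma$. Choose $V$ so that $\kappa R(V)$ is within $d^2\eta^2/T$ of the infimum. ∎

## D Proof of Theorem 2

We use two published lower bounds. In each, for given $L,\Delta'>0$ and $Q\ge1$, there are a dimension $m$ and a distribution over functions $F:\mathbb R^m\to\mathbb R$. These functions have $L$-Lipschitz gradients in the Euclidean norm and satisfy $F(0)-\inf F\le\Delta'$. The distribution does not depend on the algorithm. Below, $\hat y$ is the output of any randomized algorithm that makes $Q$ oracle calls.

- **(F1)** (Arjevani et al., 2023, Theorem 3.) Given also $\sigma>0$, the distribution and an unbiased gradient oracle of variance at most $\sigma^2$ can be chosen so that
$$\mathbb E\|\nabla F(\hat y)\|_2\gtrsim\min\{(L\Delta')^{1/2},\ (L\Delta'\sigma^2/Q)^{1/4}\}.$$
- **(F2)** (Carmon et al., 2020, Theorem 2 and its randomly rotated construction.) With exact gradients, the distribution can be chosen so that
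$$\mathbb E\|\nabla F(\hat y)\|_2\gtrsim(L\Delta'/Q)^{1/2}.$$

*Proof.* **Step 1: dividing the gap.** The function $\gamma\maps\gamma^2T\sum_bL_b\ell_b$ is continuous. It tends to $0$ as $\gamma\to0$ and to $\infty$ as $\gamma\to\infty$. Choose $\gamma$ at which it equals $\Delta$, and put $\Delta_b=\gamma^2TL_b\ell_b$. Then

$$\sum_b\Delta_b=\Delta,\qquad \mathcal R(\gamma)=2\gamma\sum_bL_b\ell_b.$$

Draw independent functions $F_b$ with parameters $(L_b,\Delta_b)$ as follows.

- If $\ell_b^*\ge1$, use (F1) with $\sigma=\sigma_b$ and $Q=nT$. Here $\ell_b\le\min\{T,\ell_b^*\}$, so
$$(L_b\Delta_b)^{1/2}=\gamma L_b\sqrt{T\ell_b}\ge\gamma L_b\ell_b,\qquad \Big(\frac{L_b\Delta_b\sigma_b^2}{nT}\Big)^{1/4}=\gamma L_b\big(\ell_b(\ell_b^*)^3\big)^{1/4}\ge\gamma L_b\ell_b.$$
- If $\ell_b^*<1$, use (F2) with $Q=T$, since the $n$ exact gradients in a round coincide. Here $\ell_b=1$ and $(L_b\Delta_b/T)^{1/2}=\gamma L_b\ell_b$.

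In both cases, every algorithm with $T$ rounds has $\mathbb E\|\nabla F_b(\hat y)\|_2\gtrsim\gamma L_b\ell_b$.

**Step 2: embedding.** Suppose $F_b$ has dimension $m$. Give block $b$ exactly $N=2^m$ coordinates, each of weight $1/N$. Let $A$ be the $N\times m$ matrix whose rows are all the sign vectors, and put $E_b=A/N$. From $A^\top A=NI$ and Khintchine's inequality,

$$\|E_bz\|_b=\|z\|_2,\qquad \|E_b^\top x\|_2\le\|x\|_\infty,\qquad \|E_bz\|_1\ge\frac{\|z\|_2}{\sqrt2}.$$

Write $x^{[b]}$ for block $b$ of $x$. Start at the origin, and give every worker the objective

$$f(x)=\sum_bF_b(E_b^\top x^{[b]}).$$

In block $b$, the oracle returns $E_b$ times the answer of the oracle for $F_b$ at $E_b^\top x^{[b]}$. The first two displayed relations verify Assumption 1. The initial gap is at most $\sum_b\Delta_b=\Delta$.

**Step 3: adding the blocks.** Fix $b$. An algorithm for $f$ yields a randomized algorithm for $F_b$, which samples and simulates the other blocks itself and outputs $E_b^\top\hat x^{[b]}$. Therefore

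$$\mathbb E\|\nabla f(\hat x)\|_1\ge\frac1{\sqrt2}\sum_b\mathbb E\|\nabla F_b(E_b^\top\hat x^{[b]})\|_2\gtrsim\gamma\sum_bL_b\ell_b=\frac12\mathcal R(\gamma).\qquad∎$$

## E Proof of Theorem 3

*Proof.* The sequence $\chi_t=\hat h_t-\nabla f(x_t)$ is a martingale difference sequence. By induction, all variables are square integrable. Put $L'=\|\Lambda V\|$ and

$$G^2=\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_V^2,\qquad X^2=\frac1T\sum_t\mathbb E\|V\chi_t\|_\Lambda^2.$$

Fix a coordinate $j$, and define $\mu$, $\xi$ and $\rho_j$ as in Section B. Apply Lemma 2 with the zero reference sequence. On the uplink, it gives $[\nu^{(i)}]\le20[g_j^{(i)}]+4\eta$. The variance computation in Step 1 of Lemma 5 then yields

$$[\xi]\lesssim\sqrt{T/n}\,\rho_j+[\mu]+\eta.$$

On the downlink, it gives $[\hat h-h]\le20([\xi]+[\mu])+4\eta$. Hence

$$[\chi_j]^2\lesssim\frac{T\rho_j^2}n+[\mu]^2+\eta^2.$$

Multiply by $\Lambda_{jj}V_{jj}^2/T$, sum over $j$, and use $\Lambda_{jj}V_{jj}\le L'$:

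$$X^2\lesssim\frac{S^2}n+L'G^2+\frac{L'\eta^2\,\mathrm{tr}V}T.\tag{12}$$

We now use the standard auxiliary sequence for momentum. Let

$$z_t=\frac{\beta m_t}{1-\beta}=\beta\sum_{s\le t}\beta^{t-s}\hat h_s,\qquad y_t=x_t-\gamma Vz_{t-1}.$$

Then $y_1=x_1$ and $y_{t+1}=y_t-\gamma V\hat h_t$. Smoothness gives

$$f(y_{t+1})\le f(y_t)-\gamma\langle\nabla f(y_t),V\hat h_t\rangle+\frac{\gamma^2}2\|V\hat h_t\|_\Lambda^2$$

and

$$\|\nabla f(y_t)-\nabla f(x_t)\|_V^2\le L'\gamma^2\|Vz_{t-1}\|_\Lambda^2.$$

Take expectations, use $2\langle a,Vb\rangle\ge\|b\|_V^2-\|a-b\|_V^2$, and sum over $t$. Bounding the gradient and noise parts of $z$ by Lemma 1, we obtain

$$G^2\le\frac{2\Delta}{\gamma T}+\gamma(L'G^2+X^2)+2\gamma^2L'\Big(\frac{L'G^2}{(1-\beta)^2}+\frac{X^2}{1-\beta}\Big).$$

If $\gamma L'\le c(1-\beta)$ with $c\le1$, the right side is at most $2\Delta/(\gamma T)+3cG^2+3\gamma X^2$. Insert (12), and take $c$ small enough to absorb all multiples of $G^2$ into the left side. ∎

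## F Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put

$$\varepsilon=\Big(\frac{\theta\Delta}{nT}\Big)^{1/4},\qquad s=\frac\varepsilon4,\qquad \gamma_0=\Big(\frac{n\Delta}{\theta T}\Big)^{1/2}.$$

Then $\gamma_0\varepsilon^2T=\Delta$ and $\gamma_0\theta/n=\varepsilon^2$.

Start at the origin, with $f(\alpha,z)=\alpha^2/2+\varphi(z)$ on every worker. Let $\varphi'=s$ on $[-\Delta/(2s),\infty)$. To the left of this interval, $\varphi'$ falls linearly with slope $\theta^2$ until it reaches zero, and then stays zero. The initial gap is $\Delta/2+s^2/(2\theta^2)$, which is at most $\Delta$ for large $T$.

**Case $\gamma\le\gamma_0$.** The iterate $z_t$ is $-\gamma$ times a sum of past averaged gradients, with deterministic weights in $[0,1]$. Since $0\le\varphi'\le s$,

$$z_t\ge-\gamma_0sT+W_t=-\frac\Delta{16s}+W_t,$$

where $W_t$ is a centered Gaussian. So $\varphi'(z_t)=s$ with probability at least $1/2$, and $\mathbb E|\varphi'(z_t)|\ge\varepsilon/8$.

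**Case $\gamma>\gamma_0$.** The first coordinate has learning rate $a=\gamma/\theta$. By linearity,

$$\alpha_t=-a\sum_{r<t}b_{t-r}\xi_r,$$

where the $\xi_r$ are independent $N(0,\theta^2/n)$ variables. Using the auxiliary sequence of Section E, the impulse response $b$ satisfies

$$b_0=0,\qquad y_1=1,\qquad b_r=\beta b_{r-1}+(1-\beta)y_r,\qquad y_{r+1}=y_r-ab_r.$$

Let $R=\lceil1/(2a)\rceil$. For $1\le r\le R$, induction gives $1\ge y_r\ge1-a(r-1)\ge\frac12$ and $\frac{1-\beta}2\le b_r\le1$. Hence, for $t>R$,

$$\mathrm{Var}(\alpha_t)\ge\frac{a^2\theta^2}n\cdot\frac{(1-\beta)^2}{8a}\ge\frac{(1-\beta)^2\varepsilon^2}8.$$

Since $\alpha_t$ is a centered Gaussian, $\mathbb E|\alpha_t|\ge(1-\beta)\varepsilon/4$. Finally, $R\le\lceil\theta/(2\gamma_0)\rceil\le T/2$ for large $T$. So this bound holds in at least half of the rounds. ∎

*Proof of Proposition 2.* The codeword in round $t$ has length

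$$\Big\lceil-\sum_j\log_2P(N_{t,j})\Big\rceil\le1+0.94d+2\sum_j\log_2\frac{v_{t+1,j}}{v_{t,j}}.$$

Summing over $t$ gives the first claim.

For the second, fix a worker and a coordinate $j\in b$. Since $w_j\le1$, we have $|z_j|\le\|z\|_b$ for every $z$. Lemma 3 gives $|\partial_jf(x_1)|\le\sqrt{2L_b\Delta}$. Lemma 2 with $\mu_t=\partial_jf(x_t)$ therefore yields $[q]\lesssim M\sqrt T+\eta$. Thus

$$\mathbb Ev_{T+1,j}\le\eta^2+[q]^2\lesssim M^2T+\eta^2,$$

and Jensen's inequality completes the proof. ∎
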